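# Optimal Rates for Independent Learning in Monotone Static Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a static mean-field game, $N$ agents repeatedly choose among $K$ actions whose payoffs depend on the empirical distribution of choices. Yardim, Cayci and He (2025) showed that, for Lipschitz monotone payoffs, agents who see only their own noisy rewards can reach exploitability $\widetilde O(N^{3/4}T^{-1/2}+N^{-1/4})$ in $T$ rounds. They asked whether the population bias can be reduced towards the mean-field approximation error $N^{-1/2}$.

We show that independent learners can go below that error. Under the same assumptions, we obtain exploitability $\widetilde O(T^{-1/2}+N^{-1})$ from bandit feedback, for all agents simultaneously with high probability. The proof rests on the fact that the $N$-player game is monotone up to an error of order $1/N$. Both exponents are optimal. In particular, exploitability $N^{-1-c}$ with $0<c\le1/2$ requires $\Omega_K(N^{c(K-2)})$ rounds, even for a centralized learner with exact feedback.

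## 1 Introduction

Road networks, server pools and radio channels are shared by many selfish users. These users cannot coordinate, and each typically sees only the outcome of its own choice. Mean-field games make such systems tractable by replacing the population with a continuum. Learning guarantees are then proved in two steps: the agents approach the equilibrium of the continuum, and that equilibrium is approximately stable in the finite game.

The second step alone can cost $N^{-1/2}$. We avoid it by analyzing the finite game directly, and we determine how accurately a finite population of independent learners can equilibrate.

### 1.1 Game Formulation

We use the static mean-field game (SMFG) of Yardim, Cayci and He (2025), cited below as YCH. There are $N$ agents, a set $\mathcal A$ of $K\ge2$ actions with probability simplex $\Delta$, and an unknown map $F:\Delta\to[0,1]^K$. Round $t$ proceeds as follows.

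1. Each agent $i$ independently draws $a_t^i$ from its policy $\pi_t^i\in\Delta$.
2. The occupancy is $\hat\mu_t=\frac1N\sum_i\mathbf e_{a_t^i}$.
3. Under **full feedback**, agent $i$ sees $\mathbf r_t^i=F(\hat\mu_t)+\eta_t^i$, where $\eta_t^i$ is noise. Under **bandit feedback**, it sees only its reward $r_t^i=\mathbf r_t^i(a_t^i)$.

Learning is *independent* if each policy depends only on that agent's own past actions and observations. Our algorithms use no messages, identifiers or shared randomness.

### 1.2 Learning Objectives

For a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, let $G^i(\boldsymbol\pi)(a)$ be the expected payoff of agent $i$ when it plays $a$ and the others follow $\boldsymbol\pi$. Write $\operatorname{gap}(\pi,v)=\max_av(a)-\langle\pi,v\rangle$.

**Definition 1 (Exploitability).** The exploitability of agent $i$ is $\mathcal E^i(\boldsymbol\pi)=\operatorname{gap}(\pi^i,G^i(\boldsymbol\pi))$. The profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if $\max_i\mathcal E^i(\boldsymbol\pi)\le\varepsilon$.

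**Definition 2 (MF-NE).** A policy $\pi$ is a mean-field Nash equilibrium if $\operatorname{gap}(\pi,F(\pi))=0$, that is, if it solves the variational inequality (VI) of $F$ on $\Delta$.

**Goal.** As in YCH, the agents play for $T$ rounds and return policies. These should have small exploitability in the unregularized $N$-player game.

### 1.3 Summary of Contributions

The table compares tuned guarantees, omitting logarithms and constants other than $T$ and $N$.

| Feedback | YCH, monotone | YCH, strongly monotone | This paper, monotone |
|---|---|---|---|
| Full | $N^{1/2}T^{-1/2}+N^{-1/4}$ | $N^{1/2}T^{-1/2}+N^{-1/3}$ | $T^{-1/2}+N^{-1}$ |
| Bandit | $N^{3/4}T^{-1/2}+N^{-1/4}$ | $N^{3/4}T^{-1/2}+N^{-1/3}$ | $T^{-1/2}+N^{-1}$ |

1. **Monotonicity at finite $N$.** The expected payoff operator of the finite game violates monotonicity by only $O(1/N)$, although it can differ from $F$ by order $N^{-1/2}$ (Theorem 1). No differentiability is needed.
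2. **Learning without knowledge of $N$.** Under full feedback, we attain $\widetilde O(T^{-1/2}+N^{-1})$ on average over agents without knowing $N$, the Lipschitz constant or the noise level (Corollary 1). This answers both questions that YCH pose after their full feedback result.
3. **Bandit feedback.** Our main result gives $\widetilde O(K/\sqrt T+K/N)$ for all agents with high probability, assuming only bounded noise variance (Theorem 3 and Corollary 2). Up to logarithms, accuracy $\varepsilon$ needs $\varepsilon^{-1}$ agents and $\varepsilon^{-2}$ rounds. The monotone bandit bound of YCH needs $\varepsilon^{-4}$ agents and $\varepsilon^{-8}$ rounds.
4. **Lower bounds.** The term $T^{-1/2}$ is necessary for independent learners. The term $N^{-1}$ cannot be replaced by $N^{-1-c}$ in any polynomial guarantee whose exponents are independent of $K$ (Section 6).

### 1.4 Related Work and Comparisons

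**Mean-field games.** The framework is due to Lasry and Lions (2007) and Huang et al. (2006). Algorithms for monotone games usually target the MF-NE (Perrin et al., 2020; Pérolat et al., 2022; Bayraktar et al., 2026). Independent learning with finitely many agents was studied by Yardim et al. (2023) under strong regularization, and by YCH in our setting. We know of no published improvement of the YCH bounds.

**Variational inequalities.** Both of our algorithms use recursive regularization, which repeatedly recenters the regularizer and doubles its weight. Allen-Zhu (2018) introduced it for stochastic convex optimization, and Chen and Luo (2024) extended it to minimax problems. Alacaoglu (2026) and Ji et al. (2026) obtained $\widetilde O(\varepsilon^{-2})$ complexity for constrained monotone VIs. Those results assume an unbiased oracle for a monotone operator, with controlled variance. Here the operator need not be monotone, and the variance of bandit estimates diverges at the boundary of the simplex.

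**Bandit learning in games.** Fiegel et al. (2026) use the log-barrier to obtain an anytime $\widetilde O(t^{-1/4})$ rate in zero-sum games. We adapt their observation that a residual which is small relative to the barrier certifies a small gap. Truncating heavy-tailed rewards is also standard (Bubeck et al., 2013).

**Other work.** Errors of order $1/N$ are known for Wardrop equilibria of games with deterministic aggregates (Paccagnan et al., 2019). They are also known for the existence of pure approximate equilibria in Lipschitz anonymous games (Daskalakis and Papadimitriou, 2007). Neither result concerns learning from bandit feedback. Our lower bound follows the approach of reducing from fixed-point query complexity (Hirsch et al., 1989; Babichenko, 2016) and uses a theorem of Chen and Teng (2007).

### 1.5 Organization and Notations

Section 2 states the assumptions and Section 3 studies the finite-population operator. Sections 4 and 5 treat the two feedback models, and Section 6 proves the lower bounds. The appendices contain the proofs of the bandit lemmas.

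**Notation.** We write $\operatorname{avg}_i=\frac1N\sum_i$, $\bar\pi=\operatorname{avg}_i\pi^i$ and $\operatorname{dist}(\boldsymbol\pi,\boldsymbol p)=\operatorname{avg}_i\|\pi^i-p^i\|_1$. Ratios, absolute values and inequalities of vectors are entrywise. We write $u\equiv v$ if $u-v$ is a multiple of the all-ones vector $\mathbf 1$. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$. For $v,v'\in[0,1]^K$,
$$|\operatorname{gap}(\pi,v)-\operatorname{gap}(\pi',v')|\le\|\pi-\pi'\|_1+2\|v-v'\|_\infty.\tag{1}$$

## 2 Assumptions on Payoffs and an Example

Our upper bounds use the three assumptions of YCH. We state the third in the conditional form that the proofs need.

**Assumption 1 (Lipschitz payoffs).** $\|F(\mu)-F(\mu')\|_2\le L\|\mu-\mu'\|_2$ for all $\mu,\mu'\in\Delta$.

**Assumption 2 (Monotone payoffs).** $\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\le0$ for all $\mu,\mu'\in\Delta$.

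**Assumption 3 (Noise).** Given the history and the actions of round $t$, each $\eta_t^i(a)$ has mean zero and variance at most $\sigma^2$.

Throughout, we set
$$M=\sqrt{1+\sigma^2},\qquad\beta=\frac{2L}N,\qquad G(\boldsymbol\pi)=\mathbb E\big[F(\hat\mu)\big]\ \text{ for independent }a^i\sim\pi^i.$$

**Lemma 1 (Expected payoffs).** Under Assumption 1:

- (a) $\|G^i(\boldsymbol\pi)-G(\boldsymbol\pi)\|_\infty\le\beta$, and hence $|\mathcal E^i(\boldsymbol\pi)-\operatorname{gap}(\pi^i,G(\boldsymbol\pi))|\le2\beta$.
- (b) $\|G(\boldsymbol\pi)-G(\boldsymbol p)\|_2\le L\operatorname{dist}(\boldsymbol\pi,\boldsymbol p)$.
- (c) $\|G(\boldsymbol\pi)-F(\bar\pi)\|_2\le L/\sqrt N$.

*Proof.* Changing one action moves $F(\hat\mu)$ by at most $\sqrt2L/N$, which gives (a). For (b), couple $a^i\sim\pi^i$ and $b^i\sim p^i$ maximally, independently over $i$. Then
$$\mathbb E\|\mathbf e_{a^i}-\mathbf e_{b^i}\|_2=\|\pi^i-p^i\|_1/\sqrt2,\tag{2}$$
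and Assumption 1 applies. Part (c) follows from $\mathbb E\|\hat\mu-\bar\pi\|_2^2\le1/N$. ∎

The order in (c) is attained, so converging to the MF-NE would not give our rate.

**Example 1 (Bias of the MF-NE).** Let $K=2$, $s=\mu(1)-\frac12$ and $F(\mu)=\big(\frac{1-s-s_+}2,\frac12\big)$. This map is Lipschitz and strongly monotone, and its unique MF-NE is uniform. Under the uniform profile, $\operatorname{gap}(\pi^i,G)=\frac14\mathbb E(\hat\mu(1)-\frac12)_+=\Theta(N^{-1/2})$. By Lemma 1(a), the exploitability has the same order.

## 3 The VI at Finite $N$

By Lemma 1(a), a profile with $\operatorname{gap}(\pi^i,G(\boldsymbol\pi))=0$ for every $i$ is a $2\beta$-NE. These conditions form a VI on $\Delta^N$, whose operator turns out to be almost monotone.

**Theorem 1 (Approximate monotonicity).** Under Assumptions 1 and 2, all profiles $\boldsymbol\pi,\boldsymbol p$ satisfy
$$\langle G(\boldsymbol\pi)-G(\boldsymbol p),\bar\pi-\bar p\rangle\le\beta\operatorname{dist}(\boldsymbol\pi,\boldsymbol p).$$

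*Proof.* Use the coupling in (2), with occupancies $\hat\mu$ and $\hat\mu'$. Put $Z=F(\hat\mu)-F(\hat\mu')$, $h^i=\mathbf e_{a^i}-\mathbf e_{b^i}$ and $Z^i=\mathbb E[Z\mid a^i,b^i]$.

Changing the pair $(a^i,b^i)$ moves $Z$ by at most $2\sqrt2L/N$. The pairs are independent, so $\|Z^i-\mathbb EZ\|_2\le2\sqrt2L/N$. Applying monotonicity to the realized occupancies gives
$$0\ge\mathbb E\langle Z,\hat\mu-\hat\mu'\rangle=\operatorname{avg}_i\mathbb E\langle Z^i,h^i\rangle\ge\langle\mathbb EZ,\bar\pi-\bar p\rangle-\frac{2\sqrt2L}N\operatorname{avg}_i\mathbb E\|h^i\|_2.$$
Now use (2). ∎

The error is proportional to the distance between the profiles. It therefore acts like an oracle bias of size $\beta$, at every scale of regularization.

**Reference profiles.** Both algorithms run epochs $k=0,\dots,J-1$ of $n=\lfloor T/J\rfloor$ rounds, with regularization $\tau_k=2^k\tau$. Agent $i$ holds a private center $c_k^i\in\mathbb R^K$, with $c_0^i=0$. Its policy at the end of epoch $k$ is denoted $z_k^i$. Given a continuous response map $Q:\mathbb R^K\to\Delta$, we compare play with a profile $\boldsymbol p_k$ satisfying
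$$p_k^i=Q(c_k^i+g_k/\tau_k),\qquad g_k=G(\boldsymbol p_k),\qquad 0\le k\le J.\tag{3}$$
Such a profile exists by Brouwer's theorem, applied to $v\mapsto G\big((Q(c_k^i+v/\tau_k))_i\big)$ on $[0,1]^K$. We take the lexicographically smallest fixed point, so that $\boldsymbol p_k$ is a measurable function of the centers. These profiles appear only in the analysis.

## 4 Convergence in the Full Feedback Case

We first add a moving center to the Tikhonov regularized projected ascent (TRPA) of YCH. In this section, $Q$ is the Euclidean projection onto $\Delta_\gamma=\{\pi\in\Delta:\pi\ge\gamma/K\}$, where $\gamma\in[0,1]$. We allow any payoff estimates $\hat r_t^i$ such that, for some $\Gamma\ge1$,
$$\|\mathbb E_t\hat r_t^i-G(\boldsymbol\pi_t)\|_\infty\le\beta,\qquad\mathbb E_t\|\hat r_t^i-v\|_2^2\le\Gamma^2\quad\text{for all }v\in[0,1]^K.\tag{4}$$

> **Algorithm 1: Anchored TRPA, for agent $i$.**
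> Set $\tau=1/T$, $J=\lceil3\log_2T\rceil+1$, $c_0^i=0$ and $\pi_0^i=\mathbf 1/K$. For $k=0,\dots,J-1$:
> 1. For $s=0,\dots,n-1$ and $t=kn+s$, play $\pi_t^i$ and set $\pi_{t+1}^i=Q\big(\frac s{s+1}\pi_t^i+\frac1{s+1}(c_k^i+\hat r_t^i/\tau_k)\big)$.
> 2. Set $z_k^i=\pi^i_{(k+1)n}$ and $c_{k+1}^i=(c_k^i+z_k^i)/2$.
>
> Return $z_{J-1}^i$.

Write $\|\boldsymbol x\|_*=(\mathbb E\operatorname{avg}_i\|x^i\|_2^2)^{1/2}$, $b=2\sqrt K\beta$ and $\xi=\Gamma/\sqrt n+b$. We bound the error within one epoch, and then show that these errors accumulate only linearly.

**Lemma 2 (Error in one epoch).** For every $k<J$, $\tau_k\|\boldsymbol z_k-\boldsymbol p_k\|_*\le\xi$.

*Proof.* Put $R_k^i=\tau_k(p_k^i-c_k^i)$. Condition (3) says that
$$\langle g_k-R_k^i,u-p_k^i\rangle\le0\quad\text{for all }u\in\Delta_\gamma.\tag{5}$$
Thus the update fixes $p_k^i$ when $\hat r_t^i$ is replaced by $g_k$. Since $Q$ is nonexpansive,
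$$(s+1)\tau_k\|\pi_{t+1}^i-p_k^i\|_2\le\|s\tau_k(\pi_t^i-p_k^i)+\hat r_t^i-g_k\|_2.$$
Theorem 1 and (4) give $\mathbb E_t\operatorname{avg}_i\langle\pi_t^i-p_k^i,\hat r_t^i-g_k\rangle\le2\beta\operatorname{dist}(\boldsymbol\pi_t,\boldsymbol p_k)$. Hence $U_s=s\tau_k\|\boldsymbol\pi_{kn+s}-\boldsymbol p_k\|_*$ satisfies $U_{s+1}^2\le U_s^2+2bU_s+\Gamma^2$, with $U_0=0$. By induction, $U_s\le\Gamma\sqrt s+bs$. Take $s=n$. ∎

**Lemma 3 (Accumulated regularization).** For every $k<J$, $\|\boldsymbol R_k\|_*\le\tau+3k\xi$.

*Proof.* Let $h^i=p_{k+1}^i-p_k^i$. The center update gives
$$R_{k+1}^i-R_k^i=2\tau_kh^i+\tau_k(p_k^i-z_k^i).$$
Adding (5) at indices $k$ and $k+1$ yields $\langle R_{k+1}^i-R_k^i,h^i\rangle\le\langle g_{k+1}-g_k,h^i\rangle$. Average over $i$ and take expectations. Theorem 1 and Lemma 2 then give $2\tau_k\|\boldsymbol h\|_*\le\sqrt K\beta+\xi\le2\xi$. Therefore $\|\boldsymbol R_{k+1}-\boldsymbol R_k\|_*\le3\xi$. Finally, $\|\boldsymbol R_0\|_*\le\tau$. ∎

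**Theorem 2 (Convergence of Anchored TRPA).** Suppose that Assumptions 1–2 and (4) hold, and that $T\ge\max\{J,K,L\}$. Then
$$\mathbb E\operatorname{avg}_i\mathcal E^i(\boldsymbol z_{J-1})\le\gamma+6J\xi.$$

*Proof.* Take $k=J-1$, so that $\tau_k\ge T^2$. By (5), $\operatorname{gap}(p_k^i,g_k)\le\gamma+\sqrt2\|R_k^i\|_2$. By (1) and Lemmas 1–3, the expected average exploitability is at most
$$\gamma+\sqrt2(\tau+3k\xi)+\sqrt K(1+2L)\xi/T^2+2\beta.$$
Now use $\tau\le\xi$, $2\beta\le\xi$ and $\sqrt K(1+2L)\le3T^2$. ∎

**Corollary 1 (No knowledge of $N$, $L$ or $\sigma$).** Let Assumptions 1–3 hold and $T\ge\max\{J,K,L\}$. Under full feedback, taking $\gamma=0$ and $\hat r_t^i=\mathbf r_t^i$ gives
$$\mathbb E\operatorname{avg}_i\mathcal E^i=O\Big(\frac{\sqrt KM\log^{3/2}T}{\sqrt T}+\frac{\sqrt KL\log T}N\Big).$$
Under bandit feedback, taking $\gamma=T^{-1/3}$ and $\hat r_t^i=r_t^i\mathbf e_{a_t^i}/\pi_t^i(a_t^i)$ gives $\widetilde O(KMT^{-1/3}+\sqrt KL/N)$. If the noise is i.i.d. across agents, both bounds hold for each $\mathbb E\mathcal E^i$.

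*Proof.* By Assumption 3 and Lemma 1(a), condition (4) holds with $\Gamma^2=KM^2$ and $\Gamma^2=4K^2M^2/\gamma$, respectively. The last claim follows by symmetry. ∎

## 5 Convergence in the Bandit Feedback Case

Uniform exploration led to $T^{-1/3}$ in Corollary 1. To reach $T^{-1/2}$, we let $Q$ be the log-barrier response,
$$Q(y)=\arg\max_{\pi\in\Delta}\Big\{\langle y,\pi\rangle+\sum_a\log\pi(a)\Big\}.$$
Its optimality condition reads
$$1/Q(y)=\nu\mathbf 1-y,\qquad\max_ay(a)<\nu\le\max_ay(a)+K.\tag{6}$$
In particular, $y\equiv-1/Q(y)$.

The algorithm takes an integer $1\le J\le T$, a confidence level $\delta\in(0,1)$ and a regularization $\tau>0$. It uses
$$\ell=\log\frac{7KT}\delta,\qquad\theta=\frac{8\ell}n,\qquad B=\frac M{\sqrt{\theta\ell}}.$$

> **Algorithm 2: Anchored log-barrier learning, for agent $i$.**
> Set $c_0^i=q_0^i=0$. For $k=0,\dots,J-1$:
> 1. For $t=kn,\dots,(k+1)n-1$:
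>    - Set $y_t^i=c_k^i+q_t^i/\tau_k$ and play $a_t^i\sim\pi_t^i=Q(y_t^i)$.
>    - Clip $r_t^i$ to $[-B,B]$, obtaining $\tilde r_t^i$, and set $\hat r_t^i=\tilde r_t^i\mathbf e_{a_t^i}/\pi_t^i(a_t^i)$.
>    - Set $q_{t+1}^i=(1-\theta)q_t^i+\theta\hat r_t^i$.
> 2. Set $c_{k+1}^i=c_k^i+q^i_{(k+1)n}/\tau_{k+1}$.
>
> Return $\pi^i_{Jn}=Q(c_J^i+q^i_{Jn}/\tau_J)$.

Each agent responds to a moving average of its payoff estimates. After each epoch, it freezes half of the weight currently placed on that average. Step 2 leaves $y^i$ unchanged, so $y_t^i=c_k^i+q_t^i/\tau_k$ for all $kn\le t\le(k+1)n$. We say that these times belong to epoch $k$. At such times,
$$\tau y_t^i=\sum_{m=1}^k2^{-m}q_{mn}^i+2^{-k}q_t^i,\tag{7}$$
which is a convex combination.

Define the error level $\omega=M\sqrt{\theta\ell}+\beta$ and put $\rho_k=\omega/\tau_k$. Lemmas 4–8 use Assumptions 1–3 and the condition
$$10^4J\omega\le\tau\le1/K.\tag{8}$$
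Since $c_0^i=0$, all $p_0^i$ equal one deterministic policy, denoted $\pi^*$. We measure errors by the Bregman divergence of the barrier,
$$D(p,\pi)=\sum_a\Big(\frac{p(a)}{\pi(a)}-1-\log\frac{p(a)}{\pi(a)}\Big),\qquad\bar D(\boldsymbol p,\boldsymbol\pi)=\operatorname{avg}_iD(p^i,\pi^i).$$

The analysis has four steps:

1. Bound the bias of the estimates.
2. Show that the population tracks the reference profiles on average.
3. Deduce that the reference payoffs change little between epochs.
4. Control each individual policy.

The lemmas are proved in Appendix B.

**Lemma 4 (Estimation bias).** We have $\|\mathbb E_t\hat r_t^i-G(\boldsymbol\pi_t)\|_\infty\le\omega$, $\mathbb E_t(\tilde r_t^i)^2\le M^2$ and $\mathbb E_t\hat r_t^i(a)^2\le M^2/\pi_t^i(a)$.

Theorem 1 enters through the next two lemmas.

**Lemma 5 (Main recurrence).** There is an event $E$ of probability at least $1-2Te^{-\ell}$ on which, for all $k<J$ and $0\le s\le n$,
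$$\bar D(\boldsymbol p_k,\boldsymbol\pi_{kn+s})\le(80\rho_k)^2+2(1-\theta/2)^s\bar D(\boldsymbol p_k,\boldsymbol\pi_{kn}).$$

**Lemma 6 (Change of epoch).** For every agent $i$ and $k<J$,
$$g_{k+1}-g_k\equiv\tau_k\big(1/p_k^i+1/z_k^i-2/p_{k+1}^i\big).\tag{9}$$
On $E$, both $\bar D(\boldsymbol p_k,\boldsymbol z_k)$ and $\bar D(\boldsymbol p_{k+1},\boldsymbol z_k)$ are at most $(82\rho_k)^2$. Also on $E$, $\bar D(\boldsymbol p_k,\boldsymbol\pi_t)\le(246\rho_k)^2$ for every $t\ge n/2$ in epoch $k$.

The left side of (9) does not depend on $i$. One agent with small errors therefore certifies the reference payoffs for everyone.

**Lemma 7 (Stability of payoffs).** On $E$, the following hold.

- (a) For each $t\in[n/2,Jn]$, every set of at least $N/2$ agents contains an agent $j$ with $|1/\pi_t^j-1/\pi^*|\le1/(4\pi^*)$.
- (b) For all $k<J$ and $\pi\in\Delta$, $\operatorname{gap}(\pi,g_k)\le2\tau\sum_a\pi(a)/\pi^*(a)$.

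It remains to bound the sum in (b) for a given agent. As in YCH, the agents stay close to one another because they average nearly the same signal.

**Lemma 8 (Policy deviation).** For each agent $i$, with probability at least $1-\delta$, the event $E$ occurs and $\sum_a\pi_t^i(a)/\pi^*(a)\le8K$ for all $n\le t\le Jn$.

We can now prove the main result.

**Theorem 3 (Convergence, bandit feedback).** Let Assumptions 1–3 and (8) hold, and let all agents run Algorithm 2. For each agent $i$, with probability at least $1-\delta$,
$$\mathcal E^i(\boldsymbol\pi_t)\le17K\tau+L\,2^{-t/n}\qquad\text{for all }n\le t\le Jn.$$

*Proof.* Work on the event of Lemma 8, and let $t$ belong to epoch $k$. By (1) and Lemma 1,
$$\mathcal E^i(\boldsymbol\pi_t)\le\operatorname{gap}(\pi_t^i,g_k)+2L\operatorname{dist}(\boldsymbol\pi_t,\boldsymbol p_k)+2\beta.$$
The first term is at most $16K\tau$ by Lemmas 7 and 8. Lemma 10(a) in Appendix A gives $\operatorname{dist}\le\sqrt{2\bar D}$. By Lemma 6, the second term is therefore at most $696L\rho_k\le L2^{-k-1}\le L2^{-t/n}$. Finally, $2\beta\le K\tau$. ∎

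**Corollary 2 (Optimal parameters).** Take $J=\lceil\log_2(2\min\{N,T\})\rceil$ and $\tau=10^4J\omega$, and return the uniform policy if $\tau>1/K$. For each agent $i$, with probability at least $1-\delta$, the returned profile satisfies
$$\mathcal E^i=O\left(\frac{K\sqrt{1+\sigma^2}\,J^{3/2}\log(7KT/\delta)}{\sqrt T}+\frac{KLJ}N+\frac LT\right),$$
where the implied constant is absolute.

*Proof.* Since $n\ge T/(2J)$, we have $\omega\le4M\ell\sqrt{J/T}+2L/N$. If $\tau>1/K$, the claim follows from $\mathcal E^i\le1<K\tau$. Otherwise, apply Theorem 3 at $t=Jn$. ∎

Taking $\delta=1/(2T)$ gives $\mathbb E\mathcal E^i=\widetilde O(T^{-1/2}+N^{-1})$, which is the criterion used by YCH. Running the algorithm with $\delta/N$ in place of $\delta$ gives an $\widetilde O(T^{-1/2}+N^{-1})$-NE with probability at least $1-\delta$. Upper bounds on $\sigma$ and $L/N$ may replace the exact values in both the tuning and the guarantee.

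## 6 Lower Bounds

The dependence on $T$ follows from a standard two-point argument.

**Proposition 1.** Let $\sigma>0$. For any independent learning algorithm, either feedback model and any agent $i$, there is a constant $F$ with Gaussian noise for which $\mathbb E\mathcal E^i\ge\frac18\min\{1,\sigma/\sqrt T\}$.

*Proof.* Let $h=\frac12\min\{1,\sigma/\sqrt T\}$ and $F^\pm=\frac12\mathbf 1\pm h\mathbf e_1$, with independent $\mathcal N(0,\sigma^2)$ noise. The two laws of agent $i$'s history have Kullback–Leibler divergence at most $2Th^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two exploitabilities are $h(1-\pi^i(1))$ and $h\pi^i(1)$, so their expectations sum to at least $h/2$. ∎

For the dependence on $N$, we show that at scale $1/N$ a monotone game can encode an arbitrary Lipschitz game.

**Lemma 9 (Monotone embedding).** Let $W:\Delta\to[0,1]^K$ be any $1$-Lipschitz map, and define
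$$F(\mu)=\frac1{3\sqrt K}\left(\frac{W(\mu)-\mu+\mathbf 1}N+\frac{\|\mu\|_2^2}2\,\mathbf 1\right).$$
Then $F$ maps into $[0,1]^K$ and is monotone and $1$-Lipschitz. At every profile, the exploitabilities in the two $N$-player games satisfy $\mathcal E_W^i=3\sqrt KN\,\mathcal E_F^i$.

*Proof.* The entries of the parenthesis lie in $[0,5/2]$, and its Lipschitz constant is at most $2+\sqrt K\le3\sqrt K$. The map $W(\mu)-\mu$ is monotone, and $\mathbf 1$ is orthogonal to differences of distributions. Hence $F$ is monotone.

If agent $i$ plays $a$, the occupancy is $\mu=\mu^{-i}+\mathbf e_a/N$, where $\mu^{-i}=\frac1N\sum_{j\ne i}\mathbf e_{a^j}$. Then
$$\frac{\|\mu\|_2^2}2-\frac{\mu(a)}N=\frac{\|\mu^{-i}\|_2^2}2-\frac1{2N^2}.$$
So the agent's payoff is $W(\mu)(a)/(3\sqrt KN)$ plus a term that does not depend on $a$. ∎

Call $f:\{1,\dots,m\}^d\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ a *discrete Brouwer function* if $x+f(x)$ always lies in the grid, and $\|f(x)-f(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$. Every such function has a zero. We use the following result.

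**Fact (Chen and Teng, 2007, Theorem 2.2 in the arXiv version).** For each fixed $d\ge2$ and all sufficiently large $m$, any randomized algorithm that finds a zero of a discrete Brouwer function needs $\Omega_d(m^{d-1})$ expected queries in the worst case.

**Theorem 4 (Hardness below $1/N$).** For each $K\ge3$ there is $c_K>0$ with the following property. Let $N^{-3/2}\le\varepsilon\le c_K/N$. Suppose a randomized algorithm controls all agents and observes $F(\hat\mu_t)$ exactly for $T$ rounds. Suppose also that its output satisfies $\mathbb E\operatorname{avg}_i\mathcal E^i\le\varepsilon$ for every monotone $1$-Lipschitz $F$. Then
$$T\ge c_K(N\varepsilon)^{-(K-2)}.$$

*Proof.* Set $d=K-1$ and $m=\lfloor1/(500K^3N\varepsilon)\rfloor$, which is large when $c_K$ is small. Let $f$ be a discrete Brouwer function on $\{1,\dots,m\}^d$.

*Step 1: constructing a game.* Put $b=1/(3d)$. Place the grid in the cube $C=[b,2b]^d$ with spacing $s=b/(m-1)$, and let $V$ be the multilinear interpolation of $f$. It has three properties.

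- For $x\in C$, the point $x+sV(x)$ is a convex combination of grid points, so it lies in $C$.
- Each partial derivative of $sV$ has norm at most $2$, so $sV$ is $2\sqrt d$-Lipschitz.
- If no vertex of a cell is a zero of $f$, then $\|V\|_1=1$ on that cell, because no two of its vertices carry opposite vectors.

For $\mu\in\Delta$, let $u$ consist of its first $d$ coordinates, and let $x$ be the projection of $u$ onto $C$. Define
$$w=x+sV(x)-u,\qquad W(\mu)=\tfrac12\mathbf 1+\frac{(w,0)}{3\sqrt d}.$$
The map $u\mapsto x-u$ is $1$-Lipschitz. Hence $W$ is $1$-Lipschitz, and it takes values in $[0,1]^K$.

*Step 2: a small gap locates a zero.* The point $u'=x+sV(x)+b\operatorname{sign}(w)$ lies in $[0,1/d]^d$, so it extends to a distribution in $\Delta$. Therefore
$$3\sqrt d\,\operatorname{gap}(\mu,W(\mu))\ge\langle w,u'-u\rangle\ge b\|w\|_1\ge bs\|V(x)\|_1.$$
The last step holds because coordinatewise clipping cannot increase the $\ell_1$ distance to a point of $C$. Thus, if $\operatorname{gap}(\mu,W(\mu))<1/(27d^{5/2}m)$, every cell containing $x$ has a zero of $f$ as a vertex.

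*Step 3: simulation.* Run the algorithm on the map $F$ given by Lemma 9. Each round costs at most $2^d$ queries to $f$. By Lemma 9 and Lemma 1(a,c) applied to $W$, the mean output policy satisfies
$$\mathbb E\operatorname{gap}(\bar\pi,W(\bar\pi))\le3\sqrt KN\varepsilon+\frac4N+\frac2{\sqrt N}\le9\sqrt KN\varepsilon.$$
Query the vertices of a cell associated with $\bar\pi$. By Markov's inequality, this misses a zero with probability at most $243K^3N\varepsilon m\le1/2$. Repeating until success finds a zero in at most $2^{d+1}(T+1)$ expected queries. The Fact gives $T+1=\Omega_K(m^{K-2})$, and the theorem follows after decreasing $c_K$. ∎

**Corollary 3 (The exponent of $N$ is optimal).** There are no constants $a\ge0$ and $b,c>0$ such that, for every $K$, some algorithm and some constant $C_K$ guarantee
$$\mathbb E\operatorname{avg}_i\mathcal E^i\le C_K\big(N^aT^{-b}+N^{-1-c}\big)$$
for all $N$, $T$ and monotone $1$-Lipschitz payoffs.

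*Proof.* We may assume $c\le1/2$ and $C_K\ge1$. At $T=\lceil N^{(a+2)/b}\rceil$, the bound is at most $\varepsilon=2C_KN^{-1-c}$. For large $N$, Theorem 4 requires $T=\Omega_K(N^{c(K-2)})$. This is a contradiction once $c(K-2)>(a+2)/b$. ∎

## 7 Discussion and Conclusion

Independent learners with bandit feedback attain exploitability $\widetilde O(T^{-1/2}+N^{-1})$ in monotone SMFGs, and both exponents are optimal in the sense of Section 6. The bias $N^{-1/2}$ comes from targeting the MF-NE. Monotonicity remains useful in the finite game down to scale $1/N$, and at that scale it no longer restricts incentives.

Several questions remain open. Algorithm 2 needs an upper bound on $L/N$, and without one we prove only $\widetilde O(T^{-1/3}+N^{-1})$ under bandit feedback. The algorithms use the horizon, and we do not claim that their early epochs are close to equilibrium. We have not optimized the constants, the logarithms or the dependence on $K$. Finally, our hard instances have no strong monotonicity modulus that is uniform in $N$, so a fixed modulus might allow a smaller bias.

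## References

- A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- E. Bayraktar, I. Ekren, L. Vy and Z. Zhang. Primal–dual Kullback–Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837, 2026.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
- X. Chen and S.-H. Teng. Paths beyond local search: a tight bound for randomized fixed-point computation. FOCS, 2007. arXiv:cs/0702088.
- C. Daskalakis and C. Papadimitriou. Computing equilibria in anonymous games. FOCS, 2007.
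- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- Y. Ji, G. Lan and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
- J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.
- D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. *IEEE Trans. Autom. Control*, 2019.
- J. Pérolat et al. Scaling mean field games by online mirror descent. AAMAS, 2022.
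- S. Perrin et al. Fictitious play for mean field games: continuous time analysis and applications. NeurIPS, 2020.
- B. Yardim, S. Cayci, M. Geist and N. He. Policy mirror ascent for efficient and independent learning in mean field games. ICML, 2023.
- B. Yardim, S. Cayci and N. He. A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915, 2025.

## Appendix A. Basic Inequalities

Both appendices use the notation of Section 5. The definitions and (8) imply
$$\begin{gathered}J\rho_0\le10^{-4},\qquad\theta\le\tfrac12,\qquad B\ge1,\qquad\theta B\le\omega,\qquad\theta M^2\le\omega^2,\\ \min\{\rho_0,\tau\}\ge\omega\ge T^{-1/2},\qquad(1-\theta/2)^{n/2}\le e^{-2\ell}\le(14T)^{-2}.\end{gathered}\tag{10}$$

**Lemma 10 (Log-barrier estimates).** Let $p\in\Delta$ have positive entries, and put $\pi=Q(y)$ and $\Psi(y)=D(p,Q(y))$.

- (a) $\|p-\pi\|_1^2\le2D(p,\pi)$.
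- (b) $|p/\pi-1|\le\sqrt{2D(p,\pi)}+2D(p,\pi)$.
- (c) $\Psi$ is convex. If $\max_a|\pi(a)w(a)|\le\frac12$, then $\Psi(y+w)\le\Psi(y)+\langle\pi-p,w\rangle+\sum_a\pi(a)^2w(a)^2$.

*Proof.* For $x>0$,
$$x-1-\log x=\int_1^x\frac{u-1}u\,du\ge\frac{(x-1)^2}{2\max\{x,1\}}.$$
Apply this to $x=p(a)/\pi(a)$. Since $\pi(a)\max\{x,1\}\le1$, we get $\sum_a(p(a)-\pi(a))^2/\pi(a)\le2D(p,\pi)$. Cauchy–Schwarz then gives (a). We also get $|x-1|^2\le2D(p,\pi)(1+|x-1|)$, which gives (b).

Let $\Phi(y)$ be the maximum value in the definition of $Q(y)$. It is convex, and (6) gives $D(u,Q(y))=\Phi(y)-\langle y,u\rangle-\sum_a\log u(a)$ for positive $u\in\Delta$. Hence $\Psi$ is convex. With $v_a=\pi(a)w(a)$,
$$\Phi(y+w)-\Phi(y)=\max_{u\in\Delta}\{\langle w,u\rangle-D(u,\pi)\}\le\langle w,\pi\rangle+\sum_a\big(-v_a-\log(1-v_a)\big),$$
where the inequality comes from maximizing over all positive vectors $u$. Finally, $-v-\log(1-v)\le v^2$ for $|v|\le\frac12$. ∎

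For a sequence $Y$, write $S_t[Y]=\theta\sum_{s=0}^{t-1}(1-\theta)^{t-1-s}Y_s$.

**Lemma 11 (Moving averages).** Let $H_s>0$ be deterministic, with $H_{s+1}\ge(1-\theta/2)H_s$. Then $S_t[H]\le2H_t$. Suppose also that $Y_s$ is determined by the end of round $s$, with $|Y_s|\le BH_s$ and $\mathbb E_sY_s^2\le M^2H_s^2$. Then, for each $t$, with probability at least $1-2e^{-\ell}$,
$$\big|S_t[(Y_s-\mathbb E_sY_s)_s]\big|\le6\omega H_t.$$

*Proof.* The first claim follows by induction, since $2(1-\theta)H_t+\theta H_t\le2H_{t+1}$.

The numbers $\theta(1-\theta)^{t-1-s}H_s$ are each at most $2\theta H_t$, and they sum to at most $2H_t$. The martingale in question therefore has increments bounded by $b=4\theta BH_t$ and total conditional variance at most $v=4\theta M^2H_t^2$. By Freedman's inequality (1975), its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. Take $x=\sqrt{2v\ell}+2b\ell/3\le6M\sqrt{\theta\ell}\,H_t$. ∎

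## Appendix B. Proofs of Technical Results

### B.1 Proof of Lemma 4

Given the history and $a_t^i=a$, the reward has mean $G^i(\boldsymbol\pi_t)(a)$ and second moment at most $M^2$. Clipping does not increase the second moment. It changes the mean by at most $M^2/B=M\sqrt{\theta\ell}$, because $|r-\tilde r|\le r^2/B$. The claims now follow from the definition of $\hat r_t^i$ and Lemma 1(a). ∎

### B.2 Proof of Lemma 5

Fix $k$, condition on the start of epoch $k$, and index its rounds by $s$. Write $\rho=\rho_k$, $D_s^i=D(p_k^i,\pi_s^i)$ and $D_s=\operatorname{avg}_iD_s^i$. We must show that
$$D_s\le H_s:=(80\rho)^2+2(1-\theta/2)^sD_0.$$

*One step.* The update can be written as
$$y_{s+1}^i=(1-\theta)(y_s^i+w^i)+\theta\Big(c_k^i+\frac{g_k}{\tau_k}\Big),\qquad w^i=\frac{\theta(\hat r_s^i-g_k)}{(1-\theta)\tau_k}.$$
By (10), $|\pi_s^i(a)w^i(a)|\le2\theta(B+1)/\tau_k\le4\rho\le\frac12$. By (3), the convex function $y\mapsto D(p_k^i,Q(y))$ vanishes at $c_k^i+g_k/\tau_k$. Lemma 10(c) therefore gives $D_{s+1}\le(1-\theta)D_s+\theta X_s$, where
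$$X_s=\operatorname{avg}_i\left[\frac{\langle\pi_s^i-p_k^i,\hat r_s^i-g_k\rangle}{\tau_k}+\frac{4\theta((\tilde r_s^i)^2+1)}{\tau_k^2}\right].$$

*Drift.* Theorem 1, Lemma 4 and Lemma 10(a) give
$$\mathbb E_sX_s\le\frac{\beta+\omega}{\tau_k}\operatorname{dist}(\boldsymbol\pi_s,\boldsymbol p_k)+8\rho^2\le3\rho\sqrt{D_s}+8\rho^2.$$
Since $\rho\le\sqrt{H_s}/80$, this is at most $H_s/16$ whenever $D_s\le H_s$.

*Fluctuation.* Up to a term known before round $s$, the variable $X_s$ equals
$$Y_s=\operatorname{avg}_i\frac{\tilde r_s^i}{\tau_k}\left(1-\frac{p_k^i(a_s^i)}{\pi_s^i(a_s^i)}+\frac{4\theta\tilde r_s^i}{\tau_k}\right).$$
By Lemma 10(b), the parenthesis is bounded in absolute value by $u^i=\sqrt{2D_s^i}+2D_s^i+4\rho$, which is known before round $s$. Each of $\sqrt{H_s}$, $H_s$ and $4\rho$ is at most $H_s/(80\rho)$. So $D_s\le H_s$ implies $\operatorname{avg}_iu^i\le H_s/(16\rho)$.

By Lemma 4 and Minkowski's inequality, $16\omega Y_s\mathbb 1\{D_s\le H_s\}$ satisfies the hypotheses of Lemma 11. With probability at least $1-2ne^{-\ell}$, the conclusion of that lemma holds at all times $s\le n$.

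*Induction.* On this event, suppose that $D_u\le H_u$ for all $u<s$. Unrolling the recursion gives
$$D_s\le(1-\theta)^sD_0+\tfrac1{16}S_s[H]+\tfrac6{16}H_s\le\big(\tfrac12+\tfrac18+\tfrac38\big)H_s=H_s.$$
A union bound over the $J$ epochs completes the proof. ∎

### B.3 Proof of Lemma 6

Omit the agent index. The center update gives $2c_{k+1}=c_k+y_{(k+1)n}$, so
$$\frac{g_{k+1}-g_k}{\tau_k}=2\Big(c_{k+1}+\frac{g_{k+1}}{\tau_{k+1}}\Big)-\Big(c_k+\frac{g_k}{\tau_k}\Big)-y_{(k+1)n}.$$
Applying $y\equiv-1/Q(y)$ to each term proves (9).

Write $p,p',z$ for $p_k^i,p_{k+1}^i,z_k^i$. Pair (9) with $p'-p$ and expand the divergences:
$$\frac{\langle g_{k+1}-g_k,p'-p\rangle}{\tau_k}=\big[D(p,p')+D(p',p)\big]+\big[D(p',z)+D(p,p')-D(p,z)\big].$$
The first bracket is at least $\|p'-p\|_1^2$ by Lemma 10(a). Average over agents and apply Theorem 1. With $x=\operatorname{dist}(\boldsymbol p_{k+1},\boldsymbol p_k)$, this gives
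$$\bar D(\boldsymbol p_{k+1},\boldsymbol z_k)\le\bar D(\boldsymbol p_k,\boldsymbol z_k)+\rho_kx-x^2\le\bar D(\boldsymbol p_k,\boldsymbol z_k)+\rho_k^2/4.\tag{11}$$

Now work on $E$ and induct on $k$. The initial policy is uniform, and (6) gives $1/\pi^*\le K+1/\tau$. Hence
$$\bar D(\boldsymbol p_0,\boldsymbol\pi_0)=\sum_a\log\frac1{K\pi^*(a)}\le\frac1\tau\le\sqrt T.$$
By Lemma 5 and (10), $\bar D(\boldsymbol p_0,\boldsymbol\pi_t)\le(81\rho_0)^2$ for $n/2\le t\le n$. Together with (11), this settles $k=0$.

For $k\ge1$, the divergence at the start of the epoch is at most $(82\rho_{k-1})^2=(164\rho_k)^2$. Lemma 5 bounds it by $(80^2+2\cdot164^2)\rho_k^2\le(246\rho_k)^2$ throughout the epoch. At the end of the epoch, the bound is $(80^2+2\cdot164^2/14^4)\rho_k^2\le(81\rho_k)^2$. Inequality (11) closes the induction. ∎

### B.4 Proof of Lemma 7

Fix $t\ge n/2$ in epoch $k$, and define
$$\Sigma^j=\sqrt{D(p_k^j,\pi_t^j)}+\sum_{m<J}2^m\Big(\sqrt{D(p_m^j,z_m^j)}+\sqrt{D(p_{m+1}^j,z_m^j)}\Big).$$
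Lemma 6 and Jensen's inequality give $\operatorname{avg}_j\Sigma^j\le410J\rho_0\le0.041$. Any set of at least $N/2$ agents therefore contains some $j$ with $\Sigma^j\le0.082$. Fix such an agent.

For every divergence $D(u,v)$ appearing in $\Sigma^j$, Lemma 10(b) gives $|u/v-1|\le1.6\sqrt{D(u,v)}\le0.14$. So both $|u/v-1|$ and $|\log(u/v)|$ are at most $2\sqrt{D(u,v)}$.

Sum the logarithms along the chain $\pi^*=p_0^j,z_0^j,p_1^j,z_1^j,\dots$, and also from $p_k^j$ to $\pi_t^j$. This bounds $|\log(\pi^*/\pi_t^j)|$ and every $|\log(\pi^*/p_m^j)|$ by $0.164$. All these ratios lie in $[3/4,5/4]$, which proves (a).

For $u\in\{p_m^j,p_{m+1}^j\}$, the same estimates give
$$\Big|\frac1{z_m^j}-\frac1u\Big|=\frac{|u/z_m^j-1|}u\le\frac{2.5\sqrt{D(u,z_m^j)}}{\pi^*}.$$
Summing (9) for agent $j$ over the epochs $m<k$ yields $g_k-g_0\equiv v$ with $|v|\le5\Sigma^j\tau/\pi^*\le\tau/\pi^*$. Also $g_0\equiv-\tau/\pi^*$ by (3) and (6). After adding a constant, we thus have $-2\tau/\pi^*\le g_k\le0$. Adding a constant does not change the gap, so (b) follows. ∎

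### B.5 Proof of Lemma 8

Set $\kappa_t=K+(1-\theta/2)^{t-n}$ and $H_t(a)=1/\pi^*(a)+\kappa_t$. By Lemma 4, the variables
$$\hat r_t^j(a)\,\mathbb 1\{1/\pi_t^j(a)\le2H_t(a)\}$$
satisfy the hypotheses of Lemma 11 with the sequence $2H_t(a)$. Call agent $j$ *regular* if the conclusion of that lemma holds for all $a$ and all $t\le Jn$.

Each agent is irregular with probability at most $2KTe^{-\ell}$. By Markov's inequality, more than half of the agents are irregular with probability at most $4KTe^{-\ell}$. So with probability at least $1-7KTe^{-\ell}=1-\delta$, the event $E$ occurs, agent $i$ is regular, and at least half of the agents are regular. The rest of the proof is deterministic on this event.

We claim that every regular agent $j$ satisfies, for all $t\le Jn$,
$$y_t^j\equiv-1/\pi^*+w\quad\text{for some }w\text{ with }|w|\le H_t/2.\tag{12}$$

*Consequences of (12).* Shift $y=y_t^j$ by a constant so that
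$$-\frac3{2\pi^*}-\frac{\kappa_t}2\le y\le-\frac1{2\pi^*}+\frac{\kappa_t}2.$$
By (6), $1/\pi_t^j\le K+\kappa_t+3/(2\pi^*)\le2H_t$. The indicators above therefore equal one at time $t$. Equation (6) also gives $\langle\pi_t^j,y\rangle=\nu-K\ge\langle\pi^*,y\rangle-K$. Inserting the two bounds on $y$ yields
$$\sum_a\frac{\pi_t^j(a)}{\pi^*(a)}\le5K+2\kappa_t.$$
For $t\ge n$, this is at most $7K+2\le8K$. It remains to prove (12).

*Induction on $t$.* Suppose that (12) holds for all regular agents at all times before $t$. Let $\bar q_u=S_u[(G(\boldsymbol\pi_s))_s]\in[0,1]^K$. Regularity and Lemma 4 give, for every regular $j$,
$$|q_u^j-\bar q_u|\le12\omega H_u+\omega\le13\omega H_u\qquad\text{for all }u\le t.\tag{13}$$

If $t<n/2$, then $y_t^j=q_t^j/\tau$, and we take $w=(q_t^j-g_0)/\tau$. By (10), $H_t\ge(14T)^2\ge196/\tau$. Hence $|w|\le13\rho_0H_t+1/\tau\le H_t/2$.

If $t\ge n/2$, Lemma 7(a) supplies a regular agent $j'$ with $y_t^{j'}\equiv-1/\pi^*+w'$ and $|w'|\le H_t/4$. Since $H_u\le2H_t$ for all $u\ge n$, equations (7) and (13) give
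$$|y_t^j-y_t^{j'}|\le52\rho_0H_t\le H_t/4$$
for every regular $j$. This proves (12) at time $t$. ∎
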